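# Testing Convexity of a Function Observed with Noise at Nearly the Parametric Rate in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function with values in $[0,1]$ on a convex body in $\mathbb R^d$ can be evaluated at points of our choosing, with noise of variance at most $\sigma^2$. The task is to decide whether it is convex or at $L^1$ distance at least $\varepsilon$ from every convex function. For every $\gamma\in(0,1)$ we give a sequential procedure that does so with $(2d/\gamma)^{O(1/\gamma)}\,\varepsilon^{-\gamma}(1/\varepsilon+\sigma^2/\varepsilon^2)$ replications. No smoothness is assumed. Every procedure needs order $1/\varepsilon+\sigma^2/\varepsilon^2$ replications, so the optimal power of $\varepsilon$ is approached at a cost polynomial in the dimension. The procedure chooses its design points through conjugate Gaussian updates, and rejects only on finding three collinear points that violate convexity.

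## 1. Introduction

We ask how many simulation replications it takes to decide whether a function $g$ on a convex body $S\subset\mathbb R^d$ is convex. For instance, $g$ might be the expected cost of a supply chain as a function of $d$ stocking levels. If $g$ is convex, then $\mathrm{poly}(d)/\varepsilon^2$ replications, up to logarithms, suffice to minimize it to accuracy $\varepsilon$ (Agarwal et al. 2013, Obozov et al. 2026).

Checking this hypothesis has seemed far more expensive than using it. Jian and Henderson (2017) fix finitely many design points and estimate the posterior probability that $g$ agrees with a convex function on them. They expect the cost to be spread over many optimization runs, and their conclusion concerns only the design points. They leave open where to sample, how much to sample, and how to stop with a statistical guarantee.

Other work falls into two groups. The first tests the convexity of a regression function under a given design (Juditsky and Nemirovski 2002, Baraud et al. 2005, Abrevaya and Jiang 2005, Song et al. 2020). Its separation rates are nonparametric and depend on smoothness.

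The second group is property testing. For bounded functions on the cube with exact evaluations, Berman et al. (2014) test convexity in $L^1$ by learning the function, at a cost of roughly $\varepsilon^{-d/2}$. Ferreira Pinto et al. (2025) use $d^{O(1/\varepsilon^2)}$ samples for Lipschitz functions under Gaussian measure. Belovs et al. (2020) show that designs fixed in advance need exponentially many points on grids, and Chen et al. (2024) give lower bounds for testing convex sets.

We show that, for every integer $m\ge1$,
$$(2dm)^{Cm}\,\varepsilon^{-C/m}\left(\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\right)$$
replications suffice on every convex body (Theorem 1). The last factor is necessary (Theorem 2). Checking convexity on all of $S$ therefore has essentially the same dependence on $\varepsilon$ as a single optimization run, with polynomial dependence on $d$ for each $m$. We know of no published test that approaches the exponent 2 under noise for $d\ge2$ without smoothness, even with arbitrary dependence on $d$.

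The procedure maintains a Gaussian window and shrinks it mainly in the directions in which $g$ is curved. We prove that the window stays long in every direction in which the best convex approximation $u$ of $g$ is flat. If the procedure finds no violation, then $g$ is approximately locally convex on each flat piece of $u$. A transport argument shows that this is compatible with the optimality of $u$ only if $g$ is close to $u$.

Several ingredients are borrowed:

- The updates are a discrete form of the stochastic localization of Eldan (2013).
- Steering a Gaussian by estimated Hessians comes from bandit optimization (Lattimore and György 2023, Fokkema et al. 2024).
- The allocation of effort over scales iterates Levin's work-investment strategy, as used by Berman et al. (2014).
- The martingale description of $u$ is the sweeping condition of Rochet and Choné (1998). Related disintegrations appear in Caravenna and Daneri (2010) and Ciosmak (2021).
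- Lemma 6 adapts the Jacobian and divergence argument used in transport proofs of functional inequalities (Cordero-Erausquin 2002).

**Notation.** $C$ denotes an absolute constant that may change from line to line. $\mathbb B_R$ is the centered ball of radius $R$, and $Z,Z'$ are independent standard Gaussian vectors. Positive and negative parts are $a_+,a_-\ge0$. For a symmetric matrix $A$, $A_+$ is its positive part and $\lambda_-(A)=(\lambda_{\min}(A))_-$. We write
$$\Delta_vf(x)=f(x+v)+f(x-v)-2f(x),$$
$$I_vr(x)=r(x-v)+2r(x)+r(x+v)+\int_{-1}^1r(x+tv)\,dt .$$

## 2. Problem Statement and Assumptions

Let $S\subset\mathbb R^d$ be a known convex body with uniform probability measure $\rho$, and let $g:S\to[0,1]$ be Borel. A replication at $x\in S$ returns a fresh random value with mean $g(x)$ and variance at most $\sigma^2$. Design points may depend on earlier outputs. Only replications are counted.

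**Definition 1.** Let $\operatorname{dist}(g)=\inf_f\int|g-f|\,d\rho$, where the infimum is over convex $f$. An *$(\varepsilon,\alpha)$-test* accepts every convex $g$ with probability at least $1-\alpha$, and rejects every $g$ with $\operatorname{dist}(g)\ge\varepsilon$ with probability at least $1-\alpha$.

Adding a dummy variable if necessary, assume $d\ge2$. After an affine map, $\rho$ has mean zero and identity covariance. Then (Kannan et al. 1995)
$$\mathbb B_1\subset S\subset\mathbb B_{d+1}.\tag{1}$$

Let $q$ be a large absolute constant, fixed in Section 6, and let $m\ge m_0$, where $m_0$ is large in terms of $q$. Until $q$ is fixed, constants $C$ do not depend on it. Put
$$K=(2dm)^m\varepsilon^{-4/m},\qquad s=K^{-q},\qquad\varepsilon_0=s\varepsilon,\qquad\lambda=dm^4 .$$
Then $d\le K^{1/m}$, $m\le\log K$ and $\log(1/\varepsilon)\le\log^2K$. In particular $e^{-K}\le\varepsilon_0^{20}$.

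Every Gaussian integrand in Sections 3 and 4 is bounded by a fixed power of $(1+|Z|)/\varepsilon_0$. The event $\{|Z|>K\}$ therefore contributes at most $e^{-K}$, and we absorb such terms without comment.

Extend $g$ by zero outside $S$, where it can be evaluated for free. Define $S_1=(1-\varepsilon_0)S$ and the known convex penalty
$$\Pi(x)=s^{-6}\varepsilon_0^{-1}\min_{y\in S_1}|x-y| .$$
A *level* is a power of two in $[\varepsilon_0^{10},\varepsilon_0^{-10}]$. The number of levels is $N\le C\log^2K$. Since $(\log K)^m\le m^mK$, we have $(CN)^m\le K^C$.

## 3. Sequential Algorithm

A *window* $T=(c,B)$, with $B$ invertible, stands for the law of $c+BZ$. Write $\gamma_T$ for its density and $\mathbb E_T$ for its expectation. Define
$$A_T(f)=\mathbb E\,[f(c+BZ)(ZZ^{\mathsf T}-I)] .$$
This is the mean Hessian of $z\mapsto f(c+Bz)$. If $f$ is convex and Lipschitz, then $A_T(f)\succeq0$. Moreover, the $\gamma_T$-average $\ell$ of the tangent planes of $f$ satisfies
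$$\ell\le f,\qquad\mathbb E_T(f-\ell)=\operatorname{tr}A_T(f),\tag{2}$$
by Gaussian integration by parts.

To *fit $T$ at level $\eta$*, let $\hat A$ be the average of $\lceil s^{-3}(1/\eta+\sigma^2/\eta^2)\rceil$ independent copies of
$$\tfrac12\big[g(c+BZ)+g(c-BZ)-g(c+BZ')-g(c-BZ')\big](ZZ^{\mathsf T}-I),$$
with each value of $g$ replaced by one replication.

**Lemma 1.** *If $\mathbb E|g(c+BZ)+g(c-BZ)-a|\le4\eta$ for some constant $a$, then $\|\hat A-A_T(g)\|\le s\eta$ with probability at least $1-1/K$.*

*Proof.* The copies are unbiased. The noiseless bracket is bounded by 2 and has mean absolute value at most $8\eta$. Each copy therefore has mean squared Frobenius norm at most $CK^4(\eta+\sigma^2)$. Chebyshev's inequality bounds the failure probability by $CK^4s$. ∎

The algorithm explores a random tree of depth $2m+4$. Each action below produces one random child.

| Node | Action | Child |
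|---|---|---|
| root | start | window $(c,I/K)$, with $c$ uniform on $(1+1/d)S$ |
| window $T$ | fit at any one level $\eta$ | fitted window $(T,\eta,\hat A)$ |
| window $T$ | zoom | window $(c+BZ,\ sB)$ |
| window $T$ | probe | triple $(c+BZ,\ sBZ')$ |
| fitted window | update | window $T'$ given by (3) |
| fitted window | probe | triple $(c+BZ,\ sB\theta)$ |

Here $\theta$ is a unit eigenvector for the smallest eigenvalue of $\hat A$. A triple $(x,v)$ is a leaf and stands for the points $x-v,x,x+v$. The update is
$$\Gamma=\frac K\eta\big(\hat A+A_T(\Pi)\big)_+,\qquad J=\big(\lambda(I+\Gamma)\big)^{-1/2},\qquad T'=\big(c+B(I-J^2)^{1/2}Z,\ BJ\big).\tag{3}$$
The *cap* of a fit at level $\eta$ is $\min\{\eta,1\}$. Every other action has cap 1.

**Algorithm 1.** Search(node, $b$).

1. If the node is a triple $(x,v)$ with $x\pm v\in S$, estimate $\Delta_vg(x)$ by a median of means, to within $b/3$ with probability at least $1-e^{-K}$. Report a violation if the estimate is below $-b/2$.
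2. If the node is a triple or has depth $2m+4$, return.
3. Choose an action and a level $b'$ uniformly at random. Return unless $b/4\le b'\le\text{cap}$.
4. Using this action, generate a Poisson$(b'/b)$ number of independent children. Run Search(child, $b'$) on each.

Define the *value* of a triple to be $\min\{1,(\Delta_vg(x))_-\}$ if $x\pm v\in S$, and 0 otherwise. Other nodes of depth $2m+4$ have value 0. For the remaining nodes put
$$\operatorname{val}(\text{node})=\max_{\text{action}}\ \mathbb E\min\{\text{cap},\operatorname{val}(\text{child})\}.$$
Let $b_0$ be the largest level not exceeding $s^5\varepsilon$.

**Lemma 2.** *Search(root, $b_0$) uses at most $s^{-C}(1/\varepsilon+\sigma^2/\varepsilon^2)$ replications in expectation. If $g$ is convex, it reports a violation with probability at most $e^{-K}/b_0$. If $\operatorname{val}(\mathrm{root})\ge b_0$, it does so with probability at least $K^{-C}$.*

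*Proof.* All thresholds $b$ that occur lie in $[s^6\varepsilon,1]$. Put $M=Cs^{-9}(1+\sigma^2/\varepsilon)$. Step 1 costs at most $M/b$, and generating one child in Step 4 costs at most $M/b'$. By induction, a call with $j$ generations remaining has expected cost at most $(j+1)M/b$, and examines at most $1/b$ triples on average. This proves the first two claims.

For the third, a triple of value at least $b$ is reported with probability at least $1/2$. Suppose that each call in the next generation succeeds with probability at least $p$ whenever the value of its node is at least its threshold.

If $\operatorname{val}(\text{node})\ge b$, split the expectation for the best action over powers of two. Some admissible $b'$ then satisfies
$$b'\,\mathbb P(\operatorname{val}(\text{child})\ge b')\ge b/(3N).$$
This action and this level are chosen with probability at least $1/(2N^2)$. The number of successful children is then Poisson with mean at least $p/(3N)$. So the call succeeds with probability at least $p/(12N^3)$. Finally, $\frac12(12N^3)^{-(2m+4)}\ge K^{-C}$. ∎

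It remains to show that $\operatorname{dist}(g)\ge\varepsilon$ forces $\operatorname{val}(\mathrm{root})\ge s^5\varepsilon$.

## 4. Posterior Updates

Formula (3) is the conjugate update for a hidden point $X\sim\gamma_T$ after a Gaussian observation of $X$. Given the fitted window,
$$\mathbb E\,\gamma_{T'}(x)=\gamma_T(x)\quad\text{for every }x.\tag{4}$$
The purpose of this section is to prove the following.

**Proposition 1.** *Let $u$ be convex on the interior $S^\circ$ of $S$, with $|u|\le d+2$. There are a number $\Lambda$ with $K\le\Lambda\le K^C$ and a Borel function $r\ge0$ such that*
$$\int r\,d\rho\le K^C\Big(s\int|g-u|\,d\rho+\varepsilon_0+s^{-4}\operatorname{val}(\mathrm{root})\Big),$$
*and $\Delta_vg(x)\ge-I_vr(x)$ whenever $u$ is affine on $[x-\Lambda v,x+\Lambda v]\subset S^\circ$.*

### 4.1. A Single Window

**Lemma 3.** *Let $T$ have depth at most $2m+1$, and let $\xi\ge\varepsilon_0$. Suppose that $\mathbb E_T|g-\ell|\le\xi$ for an affine $\ell$, and that $\mathbb E_T1_{S^c}\le s^5\xi$. Then there is $r_T\ge0$ with*
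$$\mathbb E_Tr_T\le C\big(K^2s\xi+s^{-4}\operatorname{val}(T)\big)$$
*and*
$$\Delta_vg(x)\ge-I_vr_T(x)\quad\text{whenever }|B^{-1}v|\le1.\tag{5}$$

*Proof.* Change coordinates so that $T=(0,I)$. Put
$$f(y)=\mathbb E\,g(y+sZ),\qquad\omega(y)=\mathbb E|\Delta_{sZ}g(y)|,\qquad\nu(y)=\lambda_-(\nabla^2f(y)).$$
Since $|g-f|\le\omega/2$, Taylor's formula gives (5) with $r_T=\omega+\nu$.

On $\mathbb B_K$, the density ratio of $N(0,(1+s^2)I)$ to $N(0,I)$ is $1+O(s^2K^2)$. Applying this to $g-\ell$ gives $|\mathbb E\,\Delta_{sZ'}g(Z)|\le Cs^2K^2\xi$. It also shows that the probe of $T$ leaves $S$ with probability at most $Cs^5\xi$. Using $|a|=a+2a_-$ and $\Delta_vg\ge-2$, we obtain
$$\mathbb E_T\omega\le Cs^2K^2\xi+4\operatorname{val}(T).\tag{6}$$

Next, zoom to $T_y=(y,sI)$, for which $A_{T_y}(g)=s^2\nabla^2f(y)$. Fit it at the smallest level $\eta(y)\ge\max\{\omega(y),s^2\varepsilon_0\}$. Suppose $\nu(y)>0$. By Lemma 1, with probability at least $1/2$,
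$$\theta^{\mathsf T}A_{T_y}(g)\theta\le-s^2\nu(y)+2s\eta(y).$$
A shift of the Gaussian variable gives
$$\begin{aligned}\Delta_{s^2\theta}f(y)&=\mathbb E\big[\Delta_{sZ}g(y)\,\big(e^{-s^2/2}\cosh(s\,\theta\cdot Z)-1\big)\big]\\&=s^2\theta^{\mathsf T}A_{T_y}(g)\theta+O(s^4K^4\eta(y))\ \le\ -s^4\nu(y)+3s^3\eta(y).\end{aligned}$$
The left side is the mean second difference of the triple produced by probing the fitted window. That triple leaves $S$ with probability at most $o(y)=4\,\mathbb P(y+sZ\notin S)+e^{-K}$, and $\mathbb E_To\le Cs^5\xi$.

The fitted window thus has value at least $\frac12(s^4\nu(y)-3s^3\eta(y))-o(y)$. This number is below the cap, because $s^2\nu(y)\le CK^2\eta(y)$ and $\eta(y)\le4$. Hence
$$s^4\nu(y)\le4\operatorname{val}(T_y)+3s^3\eta(y)+2o(y).$$
Average over $y$, use $\mathbb E\operatorname{val}(T_y)\le\operatorname{val}(T)$, and insert (6). ∎

The next lemma compares the growth of a convex function away from a *fixed* point with its curvature in a randomly centered window.

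**Lemma 4.** *Let $w$ be convex and Lipschitz, with $w\ge w(0)=0$. For a standard Gaussian vector $\zeta$, with probability at least $1-1/K$,*
$$|\zeta|\le K\quad\text{and}\quad\mathbb E_Z[\nabla w(\zeta+Z)\cdot(\zeta+Z)]\le K^C\,\mathbb E_Z[\nabla w(\zeta+Z)\cdot Z].$$

*Proof.* Put $a=\mathbb E_Z[\nabla w(\zeta+Z)\cdot Z]$ and $p=\mathbb E_Z\nabla w(\zeta+Z)$. The left side is $a+p\cdot\zeta$, so assume $p\ne0$. Let $t=p\cdot\zeta/|p|$ and $t_0=4\sqrt{\log K}$.

The averaged tangent plane $\ell$ in (2) has slope $p$ and satisfies $\ell(0)\le0$. Since $w-\ell\ge\ell_-$,
$$a\ge|p|\,\mathbb E(Z_1-t)_+\ge|p|\,\mathbb P(Z_1\ge t+1).$$
This gives the required inequality if $t\le t_0$. It also holds if $|\zeta|\le K$ and $|p|\le K^3a$.

It remains to bound the probability that $t>t_0$, $|\zeta|\le K$ and $|p|>K^3a$. Pisier's (1986) inequality states that
$$\mathbb E|F(Z)-\mathbb EF(Z)|\le\frac\pi2\,\mathbb E|\nabla F(Z)Z'|.$$
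Applied to mollifications of $\nabla w$, whose Jacobians are positive semidefinite, it yields $\mathbb E_Z|\nabla w(\zeta+Z)-p|\le2a$.

Let $n$ be the unit vector along $\nabla w(\zeta+Z)$, or a fixed unit vector if the gradient vanishes. Given such a $\zeta$, with probability at least $1/3$ we have
$$\big|n-p/|p|\big|\le2/K^2,\qquad|Z|\le K,\qquad p\cdot Z\le0 .$$
These imply $n\cdot(\zeta-Z)\ge t_0-1$. But $n$ is a function of $\zeta+Z$, which is independent of $\zeta-Z$. So $n\cdot(\zeta-Z)\sim N(0,2)$ unconditionally. The probability in question is therefore at most $3e^{-(t_0-1)^2/4}\le3K^{-2}$. ∎

### 4.2. Proof of Proposition 1

Let $\bar u$ be the supremum of the supporting planes of $u$ at points of $S_1$. It equals $u$ on $S_1$, and by (1) it is $2(d+2)/\varepsilon_0$-Lipschitz. Put $U=\bar u+\Pi$ and $H=|g-\bar u|$. Then $H\le K$ on $S$. Points outside $S$ are at distance at least $\varepsilon_0$ from $S_1$. Hence
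$$\int H\,d\rho\le\int|g-u|\,d\rho+K^2\varepsilon_0,\qquad(H+1)1_{S^c}\le Ks^6\,\Pi.\tag{7}$$

**Step 1: a reference path.** This path is used only in the analysis. Draw $T_0$ by the start action. At $T_j$, let $\eta_j$ be the smallest level that is at least $\max\{\varepsilon_0,\operatorname{tr}A_{T_j}(U)\}$. Such a level exists because $\|B_j\|\le1/K$.

- *Stop* if $j=m$ or $\mathbb E_{T_j}H>\eta_j/K^4$.
- Otherwise fit at level $\eta_j$, and *discard* the path if $\|\hat A-A_{T_j}(g)\|>s\eta_j$.
- If the path is not discarded, update to obtain $T_{j+1}$.

By (2) applied to $\bar u$, some affine $\ell$ satisfies
$$\mathbb E_{T_j}|g-\ell|\le\eta_j+\mathbb E_{T_j}H.\tag{8}$$
So Lemma 1 applies, and each fit causes a discard with probability at most $1/K$.

When an update occurs, $\|A_{T_j}(g-\bar u)\|\le2\eta_j/K^2$. Thus $\hat A+A_{T_j}(\Pi)$ is within $\eta_j/K$ of $A=A_{T_j}(U)\succeq0$, and
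$$\frac K{\eta_j}A\ \preceq\ I+\Gamma\ \preceq\ \frac K{\eta_j}A+3I.\tag{9}$$
By (4) and (9), the conditional mean of $\operatorname{tr}A_{T_{j+1}}(U)$ is $\operatorname{tr}(JAJ)\le d\eta_j/K$. Since $\eta_0\le2s^{-6}/\varepsilon_0$ and $K^{m/2}\ge\varepsilon^{-2}$,
$$\mathbb E[\eta_m;\ T_m\text{ is reached}]\le4\varepsilon_0+(2d/K)^m\,2s^{-6}/\varepsilon_0\le5\varepsilon_0.\tag{10}$$

Write $T=(c,B)$ and $\eta$ for the last window and its level. Let $\mathcal C$ be the event that the path stops and $\mathbb E_T[(H+1)1_{S^c}]\le s^5\eta$.

**Step 2: the path seen from a fixed point.** Let $\tilde\rho=\mathbb E\gamma_{T_0}$. On $S$ we have $1/4\le\operatorname{vol}(S)\,\tilde\rho\le1$. Fix $x\in S_1$. By (4), weighting paths by $\gamma_T(x)/\tilde\rho(x)$ defines a probability $Q_x$. It is the law of the path given $X=x$, and it does not change the conditional laws of the fits.

Put $\zeta_j=B_j^{-1}(c_j-x)$. Under $Q_x$, $\zeta_0$ is a standard Gaussian conditioned on an event containing $\{|\zeta_0|\le K/d\}$. Given the past and the fit, Bayes' formula gives
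$$\zeta_{j+1}\sim N(J\zeta_j,\ I-J^2).$$
Since $J^2\preceq I/\lambda$, the second moments of the $\zeta_j$ stay below $2d$. The relative entropy of the displayed law with respect to $N(0,I)$ is at most $(|\zeta_j|^2+d)/\lambda$. By Pinsker's inequality, its mean total variation distance from $N(0,I)$ is at most $2/m^2$.

Let $\ell_x$ support $\bar u$ at $x$, and set $w_j(z)=(U-\ell_x)(x+B_jz)$. This function is determined before $\zeta_j$ is drawn. By Lemma 4 and a union bound, there is an event $\mathcal G_x$ with $Q_x(\mathcal G_x)\ge1/2$ on which the path is not discarded and every window reached satisfies
$$|\zeta_j|\le K,\qquad\mathbb E_Z[\nabla w_j(\zeta_j+Z)\cdot(\zeta_j+Z)]\le K^C\eta_j.\tag{11}$$
We have $\Pi\le U-\ell_x$ and $w_j(z)\le\nabla w_j(z)\cdot z$. So (7) and (11) imply $\mathcal G_x\subset\mathcal C$ when $q$ is large.

**Step 3: flat directions survive.** Suppose $u$ is affine on $[x-v',x+v']\subset S_1$, and put $v_j=B_j^{-1}v'$. Then $w_j(\pm v_j)=0$. Convexity gives $|\nabla w_j(z)\cdot v_j|\le\nabla w_j(z)\cdot z$. On $\mathcal G_x$, therefore,
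$$v_j^{\mathsf T}A_{T_j}(U)v_j=\mathbb E\big[(Z\cdot v_j)\,(\nabla w_j(\zeta_j+Z)\cdot v_j)\big]\le K^C\eta_j|v_j| .$$
By (9), $|v_{j+1}|^2\le\lambda(3|v_j|^2+K^C|v_j|)$, and so
$$|v_{j+1}|\le2\sqrt\lambda\,\max\{|v_j|,K^C\}.$$
Since $|v_0|\le K^2$ and $(2\sqrt\lambda)^m\le K^2$, we conclude that $|B^{-1}v'|\le K^C$ on $\mathcal G_x$.

Now let $x,v$ be as in the proposition, with $x\in(1-2\varepsilon_0)S$. Apply this bound to $v'=\Lambda v/2$. For a suitable $\Lambda=K^C$ it gives $|B^{-1}v|\le K^{-2}$. Together with (11), this shows that on $\mathcal G_x$
$$\gamma_T(x+tv)\ge\tfrac12\gamma_T(x)\quad\text{for }|t|\le1.\tag{12}$$

**Step 4: the error function.** Put $H_T=\mathbb E_T[H1_S]$. Let $Y=\min\{\operatorname{val}(T),H_T\}$ if the path stops, and $Y=0$ otherwise. By (4), $\mathbb EH_T\le\int H\,d\rho$. For the same reason, the conditional mean of $Y$ after a fit at $T_j$ is at most $\min\{1,H_{T_j}\}$, which does not exceed the cap. Backward induction along the path gives $\mathbb EY\le\operatorname{val}(\mathrm{root})$.

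On $\mathcal C$ we choose $r_T$ satisfying (5). The choice $r_T=H$ is always allowed, because $\bar u$ is convex.

- If $\mathbb E_TH\le\eta/K^4$, then $T=T_m$. Take $r_T=H$.
- Otherwise, the definition of $\mathcal C$ gives $\mathbb E_TH\le2H_T$ and $\eta\le2K^4H_T$. If $H_T\le\operatorname{val}(T)$, take $r_T=H$. If not, use Lemma 3 with $\xi=\eta+\mathbb E_TH$, as (8) permits.

In every case,
$$\mathbb E_Tr_T\le\eta_m1\{T_m\text{ is reached}\}+CK^6sH_T+Cs^{-4}Y.$$
Define
$$r(y)=16\operatorname{vol}(S)\,\mathbb E\big[1_{\mathcal C}\,r_T(y)\gamma_T(y)\big]+1\{y\notin(1-2\varepsilon_0)S\}.$$
The bound on $\int r\,d\rho$ follows from (7), (10) and the estimates just made.

If $x\notin(1-2\varepsilon_0)S$, then $I_vr(x)\ge2\ge-\Delta_vg(x)$. Otherwise, (5) and (12) give
$$(\Delta_vg(x))_-\,\gamma_T(x)\le2I_v(r_T\gamma_T)(x)\quad\text{on }\mathcal G_x .$$
Take expectations and use $\mathbb E[1_{\mathcal G_x}\gamma_T(x)]\ge1/(8\operatorname{vol}(S))$. ∎

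## 5. Convexity

We now show that the inequality of Proposition 1 controls the distance to convexity.

We use two results of Brenier (1991) and McCann (1997). Between absolutely continuous laws with finite second moments and densities $p_0,p_1$, the coupling that maximizes the mean inner product is given by the gradient of a convex function $\Phi$. Moreover, $p_0=p_1(\nabla\Phi)\det\nabla^2\Phi$ almost surely, where $\nabla^2\Phi$ is the Alexandrov Hessian.

### 5.1. The Flat Pieces of the Best Approximation

A probability measure $\mu$ on $\mathbb R^d$ is *$1/d$-concave* if
$$\mu((1-t)A_0+tA_1)^{1/d}\ge(1-t)\mu(A_0)^{1/d}+t\mu(A_1)^{1/d}\tag{13}$$
for $t\in(0,1)$ and compact sets $A_0,A_1$ of positive measure. By Borell (1975), its support is a convex set $D$ of some dimension $k$, and its density there is the $(d-k)$th power of a concave function.

Consequently, after an affine identification of the affine hull of $D$ with $\mathbb R^k$, $\mu$ is a marginal of the uniform law on a convex body in $\mathbb R^d$ with mean zero and identity covariance. That body satisfies (1). In these coordinates:

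- **(a)** $\mathbb B_1\subset D\subset\mathbb B_{d+1}$, and $\mu(D\setminus(1-\delta)D)\le d\delta$.
- **(b)** The log-density is concave, and is $Cd/\delta$-Lipschitz on $(1-\delta)D$.
- **(c)** For convex $G\subset D$, the points of $G$ within distance $b$ of its complement have measure at most $db$.

For (c), lift $G$ to a convex subset of the body. The inner layer of the lifted set has volume at most $b$ times its surface area. This area is at most that of the body, which by (1) is at most $d$ times the volume of the body.

From now on, $u$ is the $L^2(\rho)$ projection of $g$ onto the closed cone of convex functions on $S^\circ$, and $h=g-u$. For $X\sim\rho$, let $\pi$ be the law of $\nabla u(X)$, and let $\rho_p$ be the law of $X$ given $\nabla u(X)=p$.

**Lemma 5.** *For $\pi$-almost every $p$:*

1. *$\rho_p$ is $1/d$-concave;*
2. *the relative interior of its support lies in $S^\circ$, and $u$ is affine there;*
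3. *$\int h\psi\,d\rho_p\le0$ for every convex $\psi:\mathbb R^d\to\mathbb R$.*

*Moreover, $|u|\le d+2$.*

*Proof.* The set of points of $S^\circ$ at which $u$ is differentiable with gradient $p$ is convex, and $u$ is affine on it. So part 2 follows from part 1.

For part 1, fix a rational $t$ and finite unions $A_0,A_1$ of closed rational boxes. Put $A_t=(1-t)A_0+tA_1$. Let $E$ be a bounded set of slopes with $\pi(E)>0$, on which $\rho_p(A_0)\rho_p(A_1)>0$. Let $\mu_i$ be the law obtained by drawing $p\sim\pi(\cdot\mid E)$ and then $x\sim\rho_p(\cdot\mid A_i)$. It is absolutely continuous.

For a probability measure $\mu$ on $S$ with absolutely continuous part $f\rho$, put $\mathcal E(\mu)=\int f^{1-1/d}d\rho$. This functional is weakly upper semicontinuous. It is also concave along the laws of $(1-t)\nabla\Phi_0(P)+t\nabla\Phi_1(P)$, when $P$ is absolutely continuous and $\Phi_0,\Phi_1$ are convex (McCann 1997; Ambrosio et al. 2008, Proposition 9.3.9).

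Apply this to the optimal maps from Gaussian smoothings of $\pi(\cdot\mid E)$ to $\mu_0$ and $\mu_1$, and let the smoothing vanish. A subsequential limit $(P,X_0,X_1)$ has each $(P,X_i)$ optimally coupled. Uniqueness of the optimal coupling forces $\nabla u(X_0)=P=\nabla u(X_1)$.

Hence $X_t=(1-t)X_0+tX_1$ lies in $A_t$ and has $\nabla u(X_t)=P$. Its law $\mu_t$ satisfies $\mathcal E(\mu_t)\ge(1-t)\mathcal E(\mu_0)+t\mathcal E(\mu_1)$. Hölder's inequality for each $\rho_p$ gives
$$\mathcal E(\mu_t)\le\pi(E)^{1/d-1}\int_E\rho_p(A_t)^{1/d}\,d\pi(p),$$
and the corresponding relations for $\mu_0$ and $\mu_1$ are equalities. Since $E$ is arbitrary, (13) holds for almost every $p$, simultaneously for these countably many choices. Outer approximation and continuity in $t$ give it in general.

For part 3, the projection satisfies $\int hu\,d\rho=0$ and $\int h\psi\,d\rho\le0$ for convex $\psi$. If $h\neq0$, the normalizations of $h_+\rho$ and $h_-\rho$ are thus in convex order. By Strassen's (1965) theorem they have a coupling $(X,Y)$ with $\mathbb E[Y\mid X]=X$.

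Since $\mathbb Eu(X)=\mathbb Eu(Y)$, the tangent plane of $u$ at $X$ almost surely touches $u$ at $Y$. So $\nabla u(X)=\nabla u(Y)$. Conditional Jensen's inequality now gives $\int1_E(\nabla u)\,h\psi\,d\rho\le0$ for every Borel $E$. Let $\psi$ range over a countable dense family.

Finally, part 3 shows that $u$ is the least-squares affine fit to $g$ under $\rho_p$. Its mean lies in $[0,1]$ and its standard deviation is at most 1. By (a), $|u|\le d+2$. ∎

### 5.2. From Local to Global Convexity

**Lemma 6.** *Let $L\ge\max\{k,10\}$. Let $\mu$ have density $e^{-V}$ on a convex body $D\subset\mathbb R^k$, where $\mathbb B_{1/L}\subset D\subset\mathbb B_L$ and $V$ is convex and $L$-Lipschitz. Let $f\in C^3(\mathbb R^k)$ satisfy $1\le f\le e^L$ and $\|\nabla^jf\|\le Lf$ for $j=1,2,3$. Then some convex $\varphi$ on $D^\circ$ satisfies*
$$\int|f-\varphi|\,d\mu\le\frac1L\int f\,d\mu+L^C\int\lambda_-(\nabla^2f)\,d\mu .$$

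*Proof.* Multiply $\mu$ by $e^{-|x|^2/(2L^2)}\in[1/2,1]$ and renormalize. It suffices to prove the claim for this measure with $1/(2L)$ in place of $1/L$. Now
$$V(y)-V(x)-\nabla V(x)\cdot(y-x)\ge|y-x|^2/(2L^2).\tag{14}$$

*A strictly convex modification.* Put $\kappa=L^{-3}$, $\kappa'=\kappa/(8L^2)$ and $F=f^{1+\kappa}e^{\kappa'|x|^2}$. On $D$ we have $f\le F\le(1+2L^{-2})f$ and $\|\nabla^jF\|\le L^CF$ for $j\le3$. For a unit vector $v$, with $a=v\cdot\nabla\log f$,
$$\begin{aligned}\frac{\nabla^2F[v,v]}F&=(1+\kappa)\Big(\frac{\nabla^2f[v,v]}f+\kappa a^2+4\kappa'a\,(x\cdot v)\Big)+4\kappa'^2(x\cdot v)^2+2\kappa'\\&\ge(1+\kappa)\frac{\nabla^2f[v,v]}f+\kappa'.\end{aligned}$$
So $\nabla^2F\succeq\frac12\kappa'FI$ on $\Omega=\{x\in D:\lambda_-(\nabla^2f)\le\kappa'f/4\}$. Write $\bar F=\int F\,d\mu$ and $W=\int_{D\setminus\Omega}F\,d\mu$. Then $W\le L^C\int\lambda_-(\nabla^2f)\,d\mu$.

*Rearranging the gradient.* Let $\tau$ be a large negative power of $L$. Let $X\sim\mu$, let $\Xi$ be independent and uniform on $\mathbb B_1$, and put
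$$P=\nabla F(X)+\tau F(X)\,\Xi .$$
Let $\nabla\Phi$ be the optimal map from the law of $P$ to $\mu$. We may take $\Phi=\varphi^*$ with $\varphi$ convex and infinite off $D$, so that $\nabla\Phi\in D$. Put $Y=\nabla\Phi(P)$. Then $Y\sim\mu$ and $\nabla\varphi(Y)=P$. We show that $Y$ is close to $X$.

First we bound the density $p_P$ of $P$ from below. Let $x\in\Omega'=\Omega\cap(1-L^C\tau)D$, and let $p=\nabla F(x)+\tau F(x)z$ with $|z|\le1$. Consider the ellipsoid of points
$$x'=x+\tau F(x)\,\nabla^2F(x)^{-1}(z-z'),\qquad|z'|\le1-L^C\tau .$$
These points lie in $D$, within $L^C\tau$ of $x$. By Taylor's formula they satisfy $|p-\nabla F(x')|\le\tau F(x')$. On the ellipsoid, $F$ and $e^{-V}$ vary by factors $1+O(L^C\tau)$. Integrating over it gives
$$p_P(p)\ge(1-L^C\tau)\,e^{-V(x)}/\det\nabla^2F(x).$$
The change-of-variables formula and the arithmetic–geometric mean inequality now yield, almost surely on $\{X\in\Omega'\}$,
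$$\operatorname{tr}\big(\nabla^2\Phi(P)\nabla^2F(X)\big)\ge k\exp\Big(\frac{V(Y)-V(X)}k-L^C\tau\Big).\tag{15}$$

*Integration by parts.* Let $\Phi_n$ be mollifications of $\Phi$, and put
$$R_n(x)=\mathbb E\,\nabla\Phi_n\big(\nabla F(x)+\tau F(x)\Xi\big)\in D.$$
The law of $P$ given $X=x$ is $L^C/\tau$-Lipschitz in $x$ in total variation. So $R_n$ is $L^C/\tau$-Lipschitz. For $x\in\Omega$,
$$\begin{aligned}\operatorname{div}R_n(x)&=\mathbb E\big[\operatorname{tr}\big(\nabla^2\Phi_n(P)(\nabla^2F+\tau\Xi\,\nabla F^{\mathsf T})\big)\mid X=x\big]\\&\ge(1-L^C\tau)\,\mathbb E\big[\operatorname{tr}\big(\nabla^2\Phi_n(P)\nabla^2F\big)\mid X=x\big].\end{aligned}$$
Let $G=\liminf_n\operatorname{div}R_n$. Then $G\ge-L^C/\tau$ on $D$ and $G\ge0$ on $\Omega$. Since $\nabla^2\Phi_n\to\nabla^2\Phi$ almost everywhere, Fatou's lemma and (15) give
$$G(X)\ge k+\mathbb E[V(Y)-V(X)\mid X]-L^C\tau\quad\text{on }\{X\in\Omega'\}.$$

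The field $Fe^{-V}(R_n-x)$ has nonpositive flux through $\partial D$. The divergence theorem and Fatou's lemma therefore give
$$\mathbb E[\nabla F(X)\cdot(Y-X)]+\mathbb E\big[F(X)\big(G(X)-k-\nabla V(X)\cdot(Y-X)\big)\big]\le0 .$$
Optimality gives $\mathbb E[P\cdot(Y-X)]\ge0$, so the first term is at least $-2L\tau\bar F$. Because $\log(Fe^{-V})$ is $L^C$-Lipschitz, scaling shows that $\int_{\Omega\setminus\Omega'}F\,d\mu\le L^C\tau\bar F$. Using (14) on $\Omega'$ and $|Y-X|\le2L$ elsewhere, we obtain
$$\mathbb E\big[F(X)|Y-X|^2\big]\le L^C(\tau\bar F+W/\tau).\tag{16}$$

*Conclusion.* Let $E=\{|Y-X|\le\tau^{1/3}\}$. On $E$, both $|F(X)-F(Y)|$ and $|\nabla F(X)-\nabla F(Y)|$ are at most $L^C\tau^{1/3}F(X)$. By (16),
$$\mathbb E[F(X);E^c]\le L^C(\tau^{1/3}\bar F+\tau^{-5/3}W).$$
The same bound holds for $\mathbb E[F(Y);E^c]$, because $\mathbb EF(Y)=\mathbb EF(X)$. Since $|\nabla F|\le L^CF$,
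$$\int|\nabla\varphi-\nabla F|\,d\mu=\mathbb E|P-\nabla F(Y)|\le L^C(\tau^{1/3}\bar F+\tau^{-5/3}W).$$
A log-concave probability measure on $\mathbb B_L$ satisfies $\inf_a\int|\psi-a|\,d\mu\le CL\int|\nabla\psi|\,d\mu$ (Kannan et al. 1995). Apply this to $\psi=F-\varphi$, add the resulting constant to $\varphi$, and choose $\tau$ small enough. ∎

### 5.3. A Locally Convex Residual Is Small

**Proposition 2.** *Let $\mu$ be $1/d$-concave with support $D$, and let $D^\circ$ be the relative interior of $D$. Let $\Lambda$ be at least a large absolute multiple of $d$. Suppose that $|h|\le\Lambda$, that $\int h\psi\,d\mu\le0$ for all finite convex $\psi$, and that $r\ge0$ satisfies*
$$\Delta_vh(x)\ge-I_vr(x)\quad\text{whenever }x\pm\Lambda v\in D^\circ.\tag{17}$$
*Then $\int|h|\,d\mu\le\Lambda^C\big(\int r\,d\mu+e^{-\Lambda}\big)$.*

*Proof.* Put $a=\int|h|\,d\mu$ and $r_0=\int r\,d\mu+e^{-\Lambda}$. Taking $\psi=\pm1$ gives $\int h_+\,d\mu=\int h_-\,d\mu=a/2$. This settles the case of a point mass. Otherwise use the coordinates of (a)–(c). We may assume that $a/r_0$ exceeds a large fixed power of $\Lambda$.

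**Step 1: the negative part cannot concentrate.** We claim that, for every Borel set $E$,
$$\int_Eh_-\,d\mu\le3\mu(E)^{1/4}a+\Lambda^Cr_0.\tag{18}$$
By (a), we may assume that $E\subset(1-e^{-\Lambda})D$, that $h<0$ on $E$, and that $\beta=\mu(E)>0$.

Couple $X\sim\mu(\cdot\mid E)$ and $Y\sim\mu$ optimally. Put $X_t=(1-t)X+tY$ and $\Psi(t)=\mathbb Eh(X_t)$. By change of variables and the concavity of $\log\det$, the densities satisfy $p_t(X_t)\le p_0(X)^{1-t}p_1(Y)^t$. Since $\mu$ is log-concave, the law of $X_t$ is at most $\beta^{t-1}\mu$.

Let $0<\tau\le t\le1/2$. Then (17) applies at $X_t$ with $v=\tau(Y-X)$ if either $\tau\le t/\Lambda$ or $\tau\le t_*:=e^{-\Lambda}/\Lambda^2$. In both cases $\Delta_\tau\Psi(t)\ge-6r_0/\beta$.

A second difference with step $t$ is a sum of $n^2$ second differences with step $t/n$. Taking $n=\lceil\Lambda\rceil$ shows that $\Delta_t\Psi(2t)$ and $\Delta_t\Psi(3t)$ are at least $-C\Lambda^2r_0/\beta$ for $t\le1/8$. Now iterate the identity
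$$\Delta_{2t}\Psi(2t)=\Delta_t\Psi(t)+2\Delta_t\Psi(2t)+\Delta_t\Psi(3t)$$
over $O(\Lambda)$ dyadic scales, starting below $t_*$. This gives
$$\Psi(0)-2\Psi(1/4)+\Psi(1/2)\ge-\Lambda^Cr_0/\beta .$$
Multiply by $\beta$ and use $|\Psi(t)|\le\beta^{t-1}a$ to obtain (18).

**Step 2: the positive part is nearly convex.** Let $\delta=\Lambda^{-20}$ and $D'=(1-\delta)D$. We claim that some convex $\varphi_0$ satisfies
$$\int_{D'}|h_+-\varphi_0|\,d\mu\le\delta a.\tag{19}$$
Inequality (17) also holds for $h_+$. Extend $h_+$ by zero, put $t=\delta^2\Lambda^{-3}$, and let $f_0(x)=\mathbb Eh_+(x+tZ)$. Throughout this step, the event $\{|Z|>\Lambda\}$ contributes at most $e^{-\Lambda}$.

Choose a $C/\delta$-Lipschitz function $\chi$ with $1_{D'}\le\chi\le1_{(1-\delta/2)D}$. Taking $v=tZ$ in (17) and using (b) gives
$$\int\chi\,(h_+-f_0)_+\,d\mu\le Cr_0 .$$
Moving the convolution onto $\chi\mu$ and using (b) again gives
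$$\int\chi\,(f_0-h_+)\,d\mu\le C(d/\delta)\,t\Lambda a+r_0 .$$
Together these show that $\int_{D'}|f_0-h_+|\,d\mu\le\delta a/2$.

Put $f=1+f_0/a$. Differentiating the Gaussian kernel gives $\|\nabla^jf\|\le C(\Lambda/t)^jf$ for $j\le3$. So Lemma 6 applies to $f$ and $\mu(\cdot\mid D')$ with some $L=\Lambda^C\ge20/\delta$. Also $\int_{D'}f\,d\mu\le2$.

To bound the Hessian, let $\bar r(x)=\mathbb E[r(x+tZ);\,|Z|\le2\Lambda]$. By (b), $\int_{D'}\bar r\,d\mu\le2r_0$. For $x\in D'$, a unit vector $v$ and $\tau\le t/\Lambda$, averaging (17) gives
$$\Delta_{\tau v}f_0(x)\ge-C(\bar r(x)+e^{-\Lambda}).$$
Here we used that a shift of length at most $1/\Lambda$ changes the standard Gaussian density on $\mathbb B_{2\Lambda}$ by a bounded factor. Taylor's formula now yields
$$\int_{D'}\lambda_-(\nabla^2f)\,d\mu\le C\tau^{-2}r_0/a+C\tau L .$$
Take $\tau$ to be a large negative power of $\Lambda$, and use the assumption on $a/r_0$. Lemma 6 then provides a convex $\varphi$ with $\int_{D'}|f-\varphi|\,d\mu\le\delta/2$. So $\varphi_0=a(\varphi-1)$ satisfies (19).

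**Step 3: a convex test function.** Let $G$ be the convex set of interior points of $D'$ at which $\varphi_0\le a/10$. Let $\operatorname{sd}_G$ be its signed distance function, which is convex and negative inside $G$. Put $\psi=(1+\Lambda^2\operatorname{sd}_G)_+$, or $\psi=1$ if $G$ is empty.

On $D\setminus G$ we have $1\le\psi\le\Lambda^3$. On $G$ we have $\psi\le1$, and by (c) $\psi$ vanishes there except on a set $G'$ of measure at most $d/\Lambda^2$. Therefore
$$0\ge\int h\psi\,d\mu\ge\int_{D\setminus G}h_+\,d\mu-\Lambda^3\int_{D\setminus G}h_-\,d\mu-\int_{G'}h_-\,d\mu .$$
By (19), the first term on the right is at least $a/2-a/10-\delta a$. By (19) and (a), the set $\{h<0\}\setminus G$ has measure at most $(d+10)\delta\le\Lambda^{-19}$. So (18) bounds the other two terms together by $a/10+\Lambda^Cr_0$. Hence $a\le\Lambda^Cr_0$. ∎

## 6. Validity of the Main Algorithm

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every convex body $S\subset\mathbb R^d$, every $\sigma\ge0$, all $\varepsilon,\alpha\in(0,1/2]$ and every integer $m\ge1$, there is an $(\varepsilon,\alpha)$-test that uses at most*
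$$(2dm)^{Cm}\,\varepsilon^{-C/m}\left(\frac1\varepsilon+\frac{\sigma^2}{\varepsilon^2}\right)\log\frac1\alpha\tag{20}$$
*replications.*

*Proof.* By enlarging $C$, it is enough to treat $m\ge m_0$. Suppose $\operatorname{dist}(g)\ge\varepsilon$, and put $a=\int|h|\,d\rho\ge\varepsilon$.

By Lemma 5, Proposition 1 applies to the projection $u$. It supplies $r$ and $\Lambda$ for which (17) holds on the support of almost every $\rho_p$, because $u$ is affine there. Apply Proposition 2 to each $\rho_p$ and integrate over $p$:
$$a\le K^C\Big(\int r\,d\rho+e^{-K}\Big)\le K^{C_1}\big(sa+s\varepsilon+s^{-4}\operatorname{val}(\mathrm{root})\big).$$
The constant $C_1$ does not depend on $q$. Fix $q\ge C_1+1$, large enough for the earlier estimates as well. Then $K^{C_1}s\le1/4$, and we conclude that $\operatorname{val}(\mathrm{root})\ge s^5\varepsilon\ge b_0$.

Run Search(root, $b_0$) independently $K^C$ times, and reject if any run reports a violation. Stop and accept if the cost would exceed 20 times the bound on its total mean given by Lemma 2. By that lemma and Markov's inequality, both error probabilities are at most $1/4$. The cost is at most $K^C(1/\varepsilon+\sigma^2/\varepsilon^2)$, since $q$ is now fixed. A majority vote over $O(\log(1/\alpha))$ repetitions gives (20). ∎

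Taking $m=\lceil C/\gamma\rceil$ gives the bound in the abstract. The accuracy need not be chosen in advance.

**Corollary 1.** *For all $m$ and $\alpha$ there is a stopping rule with the following properties. If $g$ is convex, it ever stops with probability at most $\alpha$. If $\operatorname{dist}(g)=\varepsilon>0$, then with probability at least $1-\alpha$ it stops within the budget (20), with a larger constant $C$.*

*Proof.* For $j=2,3,\dots$, run a $(2^{-j},\alpha/j^2)$-test, and stop at the first rejection. The error probabilities sum to at most $\alpha$. The budgets grow geometrically, and the factor $\log j$ is absorbed by enlarging $C$. ∎

## 7. A Lower Bound

**Theorem 2.** *Let $\varepsilon\le1/8$ and let the noise be $N(0,\sigma^2)$. On any convex body, an $(\varepsilon,1/4)$-test with budget $n$ has $n\ge\max\{1/(4\varepsilon),\ \sigma^2/(16\varepsilon^2)\}$.*

*Proof.* For $w\le1/2$, let $g=a\,1\{(Mx_1+\vartheta)\bmod1<w\}$. On each line parallel to the first axis, the sublevel sets of a convex function are intervals. Any interval differs from $\{g=0\}$ in length at least $w$ times the length of the chord, up to an error $O(1/M)$. Integrating over heights and lines gives $\operatorname{dist}(g)\ge aw-o(1)$ as $M\to\infty$, uniformly in $\vartheta$.

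If $aw=2\varepsilon$ and $M$ is large, the transcripts of the test under $g$ and under the zero function must be at total variation distance at least $1/2$.

First take $a=1$, $w=2\varepsilon$ and $\vartheta$ uniform on $[0,1]$. The two transcripts can be coupled to agree except with probability $2\varepsilon n$. Hence $n\ge1/(4\varepsilon)$.

Next take $a=4\varepsilon$ and $w=1/2$. The relative entropy of the transcripts is at most $8n\varepsilon^2/\sigma^2$. Pinsker's inequality gives $n\ge\sigma^2/(16\varepsilon^2)$. ∎

## 8. Conclusion

With design points chosen sequentially, the convexity of a bounded simulation response can be tested on its whole domain with nearly $1/\varepsilon+\sigma^2/\varepsilon^2$ replications. The overhead is polynomial in $d$ for each fixed loss in the exponent of $\varepsilon$. It is $\varepsilon^{-o(1)}$ whenever $\log d=o(\log(1/\varepsilon))$ as $\varepsilon\to0$. Up to this overhead, the result settles the worst-case form of the sampling and stopping questions left open by Jian and Henderson.

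We have not optimized the exponents, and the procedure as stated is not meant for practical use. Its guarantee is in $L^1$, so acceptance does not exclude a deep well of very small volume. We do not know whether the overhead can be reduced to a polynomial in $d$ and $\log(1/\varepsilon)$, or how much common random numbers could lower the term $\sigma^2/\varepsilon^2$.
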